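\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\epsilon}{\varepsilon}

\title[Spherical Spin Glasses with Constrained Overlaps: A Short Proof]
{A Short Proof of the Free Energy Formula for Multiple Spherical Spin Glasses with Constrained Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

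\begin{document}

\begin{abstract}
Ko proved that the Panchenko--Talagrand bound gives the limiting free energy of several spherical mixed even-$p$-spin models whose mutual overlaps are constrained. We give a short proof of this theorem, for nonnegative inverse temperatures satisfying Ko's summability condition and for all external fields and constraints. Both bounds come from Guerra's interpolation. For the lower bound we minimize over the order parameter at each time, which reduces the remainder to a variance of the overlap. This variance is controlled by a log-concavity argument of Aronow and Lopatto, which we need only for linear functions of the disorder. The proof uses no cavity computation, ultrametricity, synchronization theorem or Hamilton--Jacobi equation.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{CS}, Crisanti and Sommers predicted the free energy of the spherical $p$-spin model. Their formula was established by Talagrand \cite{TSphere} for even mixtures and by W.-K.~Chen \cite{CASS} in general. Huang and Sellke \cite{HS} later found a constructive proof of the lower bound.

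For several copies of an even model, coupled by a constraint on their overlaps, Panchenko and Talagrand \cite{PT} obtained an upper bound from Guerra's interpolation \cite{Guerra}, and Ko \cite{Ko} proved the matching lower bound. Ko's argument combines a spherical version of the Aizenman--Sims--Starr scheme with the matrix Ghirlanda--Guerra identities, and it rests on Panchenko's ultrametricity and synchronization theorems \cite{PUltra,PVS}. Recently H.-B.~Chen \cite{Chen} obtained a Hopf formula for the constrained free energy that also covers non-convex models. That proof builds on the convergence theorems in \cite{Ho,CHI}, the critical point representation in \cite{CM} and the Hamilton--Jacobi bound in \cite{Mourrat}. The purpose of this paper is to prove Ko's theorem without quoting any result from spin glass theory.

Our main tool is an observation of Aronow and Lopatto \cite{AL}, developed by Boursier and Mourrat \cite{BM}. Given a sampled configuration, the disorder has a log-concave law, so the Brascamp--Lieb inequality applies. If a symmetry group acts transitively on the configurations, the conditioning can then be removed. The work closest to ours is that of Camilli, Contucci and Mingione \cite{CCM}, who use this mechanism on a finite hierarchy to solve multi-species models, convex or not, by interpolation alone. They steer the path by a differential equation, following Barbier and Macris \cite{BaM}, and their lower bound uses a concavity theorem for the one-body functional.

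We follow the same general strategy for matrix overlaps, and three steps keep the proof short. First, overlap concentration follows from one integration by parts formula: the conditional mean overlaps at two adjacent levels are almost uncorrelated, yet they are close to each other, so both are almost constant. Second, we minimize the interpolating free energy over the path at each time. The minimizer is self-consistent, so we need neither a differential equation nor concavity, and we arrive directly at the functional of \cite{Ko}. Third, we evaluate the one-body term by applying Jensen's inequality in both directions, in place of a large deviation argument.

The other ingredients also have earlier sources. The recursion and its tilted measure go back to \cite{Guerra,TParisi}, and the Gaussian integral with a Lagrange multiplier to \cite{TSphere,PT}. Integrating a concentrated energy by parts is the idea behind the identities of \cite{GG}. Optimizing over the path against the convex dual of the covariance is the Hopf--Lax point of view of \cite{MP}, and our self-consistency relation is a finite-volume form of the critical point equation in \cite{CM}. The passage to an exact constraint through the polar decomposition appears in \cite{Chen}.

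\section{Model Description}

Fix $n\ge1$ and let $N>n$. A configuration is an $N\times n$ matrix $\sigma$ with columns $\sigma(1),\dots,\sigma(n)$. Under the reference measure $\lambda_N^n$, the columns are independent and uniform on the sphere of radius $\sqrt N$. For vectors or matrices we write $A\cdot B=\tr(A^\T B)$ and $|A|^2=A\cdot A$, and $\|A\|_\infty$ is the largest absolute value of an entry. Inequalities between symmetric matrices refer to the positive semidefinite order, and $A>0$ means that $A$ is positive definite. The overlap matrix of two configurations is
\[
R(\sigma,\tau)=N^{-1}\sigma^\T\tau .
\]
The inverse temperatures $\beta_p(j)\ge0$ vanish for odd $p$ and satisfy $\sum_{p\ge2}2^p\beta_p(j)^2<\infty$. With independent standard Gaussian couplings, the Hamiltonian is
\begin{equation}\label{eq:ham}
H_N(\sigma)=\sum_{j\le n}\sum_{p\ge2}\frac{\beta_p(j)}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\,\sigma_{i_1}(j)\cdots\sigma_{i_p}(j).
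\end{equation}
Its covariance is $\E H_N(\sigma)H_N(\tau)=N\xi(R(\sigma,\tau))$, where
\[
\xi(A)=\sum_{i,j\le n}\sum_{p\ge2}\beta_p(i)\beta_p(j)A_{ij}^p .
\]
The function $\xi$ is continuous and convex on $[-2,2]^{n\times n}$, and smooth in the interior. We have $\nabla\xi(0)=0$, and the Schur product theorem gives
\begin{equation}\label{eq:schur}
\nabla\xi(A)\le\nabla\xi(B)\quad\text{if } 0\le A\le B\text{ and }\|B\|_\infty\le1 .
\end{equation}
We set $\theta(A)=A\cdot\nabla\xi(A)-\xi(A)$. Thus our $\xi$ and $\theta$ are the sums of the entries of the matrix-valued functions with the same names in \cite{Ko}.

\subsection{The Limit of the Free Energy}

Let $\cC$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For $Q\in\cC$, $\epsilon>0$ and an external field $h\in\R^n$, the constrained free energy is
\[
F_N^\epsilon(Q)=\frac1N\E\log\int_{\|R(\sigma,\sigma)-Q\|_\infty\le\epsilon}\exp\big(H_N(\sigma)+\sigma\cdot\mathbf 1h^\T\big)\,d\lambda_N^n(\sigma),
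\]
where $\mathbf 1=(1,\dots,1)^\T\in\R^N$. A discrete path $\pi$ consists of an integer $r\ge1$ and two sequences
\begin{equation}\label{eq:path}
0=x_{-1}<x_0<\dots<x_r=1,\qquad 0=Q_0\le Q_1\le\dots\le Q_r=Q .
\end{equation}
Put $\Delta_k=\nabla\xi(Q_k)-\nabla\xi(Q_{k-1})\ge0$. For a symmetric matrix $\Lambda$, define $\Lambda_r=\Lambda$ and $\Lambda_k=\Lambda_{k+1}-x_k\Delta_{k+1}$ for $0\le k<r$. On the open set $\cL=\{\Lambda:\Lambda_0>0\}$, let
\begin{align*}
G_\pi(\Lambda)&=-\log\det\Lambda+h\cdot\Lambda_0^{-1}h+\sum_{k=0}^{r-1}\frac1{x_k}\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k},\\
\sP_Q(\Lambda,\pi)&=\frac12\Big[\Lambda\cdot Q-n+G_\pi(\Lambda)-\sum_{k=0}^{r-1}x_k\big(\theta(Q_{k+1})-\theta(Q_k)\big)\Big].
\end{align*}

\begin{theo}[Ko \cite{Ko}]\label{theo:main}
For $n\ge1$, inverse temperatures as above, $h\in\R^n$ and $Q\in\cC$,
\[
\lim_{\epsilon\to0}\lim_{N\to\infty}F_N^\epsilon(Q)=\sP(Q):=\inf_{\pi,\Lambda}\sP_Q(\Lambda,\pi),
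\]
where $\pi$ ranges over all discrete paths and $\Lambda$ over $\cL$. The inner limit exists for every $\epsilon>0$. If $Q$ is singular, both sides equal $-\infty$.
\end{theo}

\noindent\textbf{Remark.} We have made two conventions of \cite{Ko} explicit. The sign condition $\beta_p(j)\ge0$ serves only to make $\xi$ convex, a property that is also used there. The condition defining $\cL$ is written there as $\det\Lambda_0>0$, but it must be read as positive definiteness, which is what makes the Gaussian integrals converge.

\medskip
\noindent\textbf{Remark.} Besides textbook tools such as Gaussian integration by parts, we quote two classical facts.
\begin{itemize}
\item[(A)] \cite[Theorem 4.1]{BL} If a random vector $g\in\R^d$ has density proportional to $e^{-|g|^2/2-\Phi(g)}$ with $\Phi$ smooth and convex, then $\Var\Psi(g)\le\sup|\nabla\Psi|^2$ for every smooth Lipschitz function $\Psi$.
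\item[(B)] \cite[Section 5.1]{Muirhead} For $n\ge2$, the entries of $R=R(\sigma,\sigma)$ above the diagonal have, under $\lambda_N^n$, a joint density proportional to $(\det R)^{(N-n-1)/2}$ on $\cC$.
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} collects the properties of the Parisi recursion and reduces the theorem to an exact constraint. Section~\ref{sec:upper} introduces the interpolation and derives the upper bound from the value of its endpoint, which is computed in Section~\ref{sec:endpoint}. Section~\ref{sec:conc} shows that the overlaps concentrate, and Section~\ref{sec:lower} deduces the lower bound.

\section{Gaussian Recursions and the Exact Constraint}\label{sec:prelim}

\subsection{The Tilted Measure}

Fix $(x_k)$ as in \eqref{eq:path} and put $w_k=x_k-x_{k-1}$, so that $\sum_{k=0}^rw_k=1$. Let $g=(g_0,\dots,g_r)$ consist of independent finite-dimensional standard Gaussian vectors. Given a measure $\mu$ and a Hamiltonian $\cH(\sigma)$ depending on $g$, define
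\[
X_r=\log\int e^{\cH}\,d\mu,\qquad X_k=\frac1{x_k}\log\E_{g_{k+1}}e^{x_kX_{k+1}}\quad(0\le k<r).
\]
In all our applications these variables are finite and integrable. The function
\begin{equation}\label{eq:rho}
\rho(g,\sigma)=e^{\cH(\sigma)-X_r}\prod_{k=0}^{r-1}e^{x_k(X_{k+1}-X_k)}=\exp\Big(\cH(\sigma)-\sum_{k=0}^rw_kX_k\Big)
\end{equation}
is a probability density with respect to the product of the Gaussian measure and $\mu$. Under this \emph{tilted measure}, $g_0$ is still standard Gaussian. The factors in \eqref{eq:rho} are the conditional densities of $\sigma$ given $g$, and of $g_{k+1}$ given $g_0,\dots,g_k$. We write $\la\cdot\ra$ for the tilted average over all variables, including the disorder, and $\la\cdot\ra_k$ and $\Var_k$ for the conditional mean and variance given $g_0,\dots,g_k$. The replica $\sigma^k$ is a conditionally independent copy of $\sigma$ given $g_0,\dots,g_k$.

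Let $\cH'$ be a second Hamiltonian with the same $g$ and $\mu$. Then
\[
X_r'-X_r=\log\la e^{\cH'-\cH}\ra_r,\qquad X_k'-X_k=\frac1{x_k}\log\la e^{x_k(X'_{k+1}-X_{k+1})}\ra_k .
\]
Applying Jensen's inequality at each step, and then exchanging $\cH$ and $\cH'$, we get
\begin{equation}\label{eq:jensen}
\la\cH'-\cH\ra\le\E X_0'-\E X_0\le\la\cH'-\cH\ra',
\end{equation}
provided that $\cH'-\cH$ is integrable under both tilted measures.

Call $\cH$ \emph{regular} if $\mu$ is a probability measure and $\cH(\sigma)=\sum_{l=0}^rg_l\cdot a_l(\sigma)$ with bounded deterministic functions $a_l$. In this case we put
\[
C_k(\sigma,\tau)=\sum_{l\le k}a_l(\sigma)\cdot a_l(\tau).
\]
Each $X_k$ is then Lipschitz in $g$, so $\rho$ grows at most exponentially. This justifies the differentiations and integrations by parts below. A dot denotes the derivative in a parameter $s$.

\begin{lem}\label{lem:rec}
Let $\cH$ be regular.
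\begin{itemize}
\item[(a)] If $s\,c(\sigma)$ is added to $\cH$, with $c$ bounded, then $\dot X_k=\la c\ra_k$ and $\ddot X_k\ge x_k\Var_k(c)$. In particular, $X_k$ is convex in $g$, and
\begin{equation}\label{eq:score}
\nabla_{g_l}\log\rho=a_l(\sigma)-\sum_{k\ge l}w_k\la a_l\ra_k .
\end{equation}
\item[(b)] If the $a_l$ are continuously differentiable in $s$, with $a_l$ and $\dot a_l$ bounded locally uniformly in $s$, then
\[
\frac{d}{ds}\E X_0=\frac12\la\dot C_r(\sigma,\sigma)\ra-\frac12\sum_{k=0}^rw_k\la\dot C_k(\sigma,\sigma^k)\ra .
\]
\item[(c)] If $\cH'$ is also regular, with the same $\mu$, then $|\E X_0-\E X_0'|\le\max_k\sup|C_k-C_k'|$.
\end{itemize}
\end{lem}

\begin{proof}
Differentiating the recursion gives $\dot X_r=\la\dot\cH\ra_r$ and $\dot X_k=\la\dot X_{k+1}\ra_k$, so $\dot X_k=\la\dot\cH\ra_k$. In (a), a second differentiation gives
\[
\ddot X_r=\Var_r(c),\qquad\ddot X_k=\la\ddot X_{k+1}\ra_k+x_k\Var_k(\la c\ra_{k+1}).
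\]
The bound follows by downward induction from $x_{k+1}\ge x_k$ and the law of total variance. Moving $(g_0,\dots,g_k)$ along a line adds a term $s\,c(\sigma)$ to $\cH$, which proves the rest of (a).

In (b), Gaussian integration by parts and \eqref{eq:score} give
\[
\frac d{ds}\E X_0=\sum_l\la g_l\cdot\dot a_l(\sigma)\ra=\sum_l\la\dot a_l(\sigma)\cdot a_l(\sigma)\ra-\sum_kw_k\sum_{l\le k}\la\dot a_l(\sigma)\cdot a_l(\sigma^k)\ra .
\]
This is the claim, because $(\sigma,\sigma^k)$ is exchangeable. For (c), apply (b) to $\sqrt s\,\cH+\sqrt{1-s}\,\cH'$, with independent disorder in the two terms.
\end{proof}

\subsection{The Exact Constraint}

We make two changes to the Hamiltonian, each of which alters $F_N^\epsilon(Q)$ by $o(1)$. First, we discard the terms with $p>N$ in \eqref{eq:ham}, so that the disorder is finite-dimensional. By Jensen's inequality, the expected logarithm changes by at most half the largest variance of the discarded part, which is $o(N)$. From now on $H_N$ denotes the truncated Hamiltonian and $\xi_N$ the truncated series. Note that $\xi_N\to\xi$ uniformly on $[-1,1]^{n\times n}$.

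Second, we replace $\mathbf 1$ by an independent standard Gaussian vector $z_0\in\R^N$. By rotation invariance, replacing $\mathbf 1$ by $\sqrt Nz_0/|z_0|$ does not change the free energy. Passing from this vector to $z_0$ costs $O(N^{-1/2})$, since $\E\big||z_0|-\sqrt N\big|\le1$. The Hamiltonian has become
\[
V(\sigma)=H_N(\sigma)+\sigma\cdot z_0h^\T .
\]

Let $U$ be uniform on $\{U\in\R^{N\times n}:U^\T U=NI\}$, and let $\mu_Q$ be the law of $UQ^{1/2}$. This is the invariant probability measure on a single orbit of the orthogonal group $\mathrm O(N)$, and $R(\sigma,\sigma)=Q$ on this orbit. Suppose that a random matrix $\sigma$ has an $\mathrm O(N)$-invariant law and that $R=R(\sigma,\sigma)$ is almost surely invertible. Multiplying $\sigma$ by an independent Haar matrix shows that
\begin{equation}\label{eq:polar}
\sigma=UR^{1/2},\quad\text{with $U$ uniform and independent of $R$.}
\end{equation}
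Define $f_N(Q)=N^{-1}\E\log\int e^V\,d\mu_Q$. The remaining sections prove the following.

\begin{prop}\label{prop:exact}
If $Q\in\cC$ is positive definite, then $\lim_{N\to\infty}f_N(Q)+\frac12\log\det Q=\sP(Q)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We regard $\cC$ as a subset of $\R^{n(n-1)/2}$ with the norm $\|\cdot\|_\infty$. Let $B\subset\cC$ be compact and convex with nonempty interior, and let $Z(B)$ be the integral of $e^V$ against $\lambda_N^n$ over $\{R(\sigma,\sigma)\in B\}$. Since $\max_\cC\det=1$, fact (B) and Laplace's method give
\begin{equation}\label{eq:volume}
\lim_{N\to\infty}\frac1N\log\lambda_N^n(R\in B)=\max_B\tfrac12\log\det .
\end{equation}
For $n=1$ the set $\cC$ is a point and this is trivial.

The matrix square root is uniformly continuous on $\cC$, and the $\xi_N$ are uniformly Lipschitz on $[-1,1]^{n\times n}$. Use \eqref{eq:polar}, and apply Lemma~\ref{lem:rec}(c), with all the disorder in $g_0$, to the Hamiltonians $V(UR^{1/2})$, $V(UA^{1/2})$ and $V(UA'^{1/2})$. If $B$ has diameter at most $\delta$ and $A,A'\in B$, we obtain
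\begin{equation}\label{eq:local}
\Big|\frac1N\E\log\frac{Z(B)}{\lambda_N^n(R\in B)}-f_N(A)\Big|\le\omega(\delta),\qquad|f_N(A)-f_N(A')|\le\omega(\delta),
\end{equation}
where $\omega$ does not depend on $N$ or $B$, and $\omega(\delta)\to0$ as $\delta\to0$. In particular, the $f_N$ are equicontinuous. They converge on a dense set by Proposition~\ref{prop:exact}, so they converge on $\cC$ to a continuous function $f:\cC\to\R$.

Now cover $B_\epsilon=\{A\in\cC:\|A-Q\|_\infty\le\epsilon\}$ by finitely many sets $B_i$, each the intersection of $B_\epsilon$ with a closed ball of radius $\delta/2$ centered in $B_\epsilon$. By convexity, all these sets have nonempty interior. Fact (A) with $\Phi=0$ shows that $\log Z(B_i)$ has variance $O(N)$, so
\[
\E\log Z(B_\epsilon)=\E\max_i\log Z(B_i)+O(1)=\max_i\E\log Z(B_i)+O(\sqrt N).
\]
Applying \eqref{eq:volume} and \eqref{eq:local} to each $B_i$ and letting $\delta\to0$, we find
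\[
\lim_{N\to\infty}F_N^\epsilon(Q)=\max_{B_\epsilon}\big(f+\tfrac12\log\det\big).
\]
As $\epsilon\to0$, this tends to $f(Q)+\frac12\log\det Q$. For $Q>0$ this equals $\sP(Q)$, and otherwise it equals $-\infty$.

It remains to check that $\sP(Q)=-\infty$ when $Qe=0$ for some $e\ne0$. Fix $\pi$ and $\Lambda\in\cL$, replace $\Lambda$ by $\Lambda+see^\T$, and let $s\to\infty$. The term $\Lambda\cdot Q$ is constant, and $-\log\det\Lambda\to-\infty$. The quantities $h\cdot\Lambda_0^{-1}h$ and
\[
\frac{\det\Lambda_{k+1}}{\det\Lambda_k}=\det\big(I+x_k\Delta_{k+1}^{1/2}\Lambda_k^{-1}\Delta_{k+1}^{1/2}\big)
\]
do not increase, so $\sP_Q(\Lambda+see^\T,\pi)\to-\infty$.
\end{proof}

\section{Upper Bound --- Guerra's Interpolation}\label{sec:upper}

For the rest of the paper, $Q\in\cC$ is positive definite. The first half of Proposition~\ref{prop:exact} is the bound of \cite{PT}.

\begin{lem}\label{lem:upper}
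We have $\limsup_{N\to\infty}f_N(Q)+\frac12\log\det Q\le\sP(Q)$.
\end{lem}

We set up the interpolation in a form that will also give the lower bound. Define the continuous convex function
\[
\xi^*(b)=\max_{\|A\|_\infty\le2}\big(b\cdot A-\xi(A)\big).
\]
If $\|A\|_\infty\le1$, then $A$ is interior to this cube. Since $\xi$ is convex,
\begin{equation}\label{eq:fenchel}
\xi(A)-b\cdot A+\xi^*(b)\ge0,\quad\text{with equality if and only if }b=\nabla\xi(A).
\end{equation}
In particular, $\xi^*(\nabla\xi(A))=\theta(A)$.

Fix the sequence $(x_k)$ and consider the compact convex set
\[
\cK=\big\{b=(b_0,\dots,b_r):0=b_0\le b_1\le\dots\le b_r=\nabla\xi(Q)\big\}.
\]
By \eqref{eq:schur}, each discrete path with these $x_k$ gives a point $\nabla\xi(\pi):=(\nabla\xi(Q_k))_{0\le k\le r}$ of $\cK$.

Let $g_0$ consist of $z_0$ and the couplings of $H_N$. For $1\le l\le r$, let $g_l=z_l$ be an $N\times n$ standard Gaussian matrix. For $t\in[0,1]$ and $b\in\cK$, take $\mu=\mu_Q$ and
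\begin{equation}\label{eq:interp}
\cH(\sigma)=\sqrt t\,H_N(\sigma)+\sigma\cdot y_r,\qquad y_k=z_0h^\T+\sum_{l=1}^kz_lD_l^{1/2},
\end{equation}
where
\[
D_l=(1-t)(b_l-b_{l-1})+N^{-1/2}I .
\]
The last term makes $D_l^{1/2}$ invertible and smooth in $(t,b)$. This Hamiltonian is regular and, with $R=R(\sigma,\tau)$,
\begin{equation}\label{eq:cov}
N^{-1}C_k(\sigma,\tau)=t\,\xi_N(R)+h\cdot Rh+\big((1-t)b_k+kN^{-1/2}I\big)\cdot R .
\end{equation}
The interpolating free energy is the continuous function
\[
\varphi_N(t,b)=\frac1N\E X_0+\frac{1-t}2\Big(\sum_{k=0}^rw_k\xi^*(b_k)-\theta(Q)\Big).
\]

Below, $o(1)$ refers to the limit $N\to\infty$ with $(x_k)$ fixed, and is uniform in $t$ and $b$. Write $R_k=R(\sigma,\sigma^k)$. By Lemma~\ref{lem:rec}(b) and the identity $\xi(Q)-b_r\cdot Q+\theta(Q)=0$, for $0<t<1$,
\begin{equation}\label{eq:guerra}
\partial_t\varphi_N(t,b)=-\frac12\sum_{k=0}^rw_k\big\la\xi(R_k)-b_k\cdot R_k+\xi^*(b_k)\big\ra+o(1).
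\end{equation}
The error comes from replacing $\xi_N$ by $\xi$. At $t=1$, comparing $\cH$ with $V$ by Lemma~\ref{lem:rec}(c) gives
\begin{equation}\label{eq:time1}
\varphi_N(1,b)=f_N(Q)+o(1).
\end{equation}
The other endpoint is given by the following lemma, which is proved in the next section.

\begin{lem}\label{lem:endpoint}
Let $\pi_N$ and $\pi$ be discrete paths with the same sequence $(x_k)$, and suppose that the matrices of $\pi_N$ converge to those of $\pi$. Then
\[
\lim_{N\to\infty}\varphi_N\big(0,\nabla\xi(\pi_N)\big)+\frac12\log\det Q=\inf_{\Lambda\in\cL}\sP_Q(\Lambda,\pi).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
For every discrete path $\pi$, the relations \eqref{eq:fenchel}, \eqref{eq:guerra} and \eqref{eq:time1} give $f_N(Q)\le\varphi_N(0,\nabla\xi(\pi))+o(1)$. Apply Lemma~\ref{lem:endpoint} and take the infimum over $\pi$.
\end{proof}

\section{The Endpoint of the Interpolation}\label{sec:endpoint}

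At $t=0$ the Hamiltonian is linear in $\sigma$. We compare it with a model of Gaussian spins, which can be solved exactly.

\begin{proof}[Proof of Lemma~\ref{lem:endpoint}]
In this proof $g_0=z_0$, and $y_k$ is defined by \eqref{eq:interp} with $D_l=\Delta_l$, the increments associated with $\pi$. Let $\psi_N$ be the value of $N^{-1}\E X_0$ for the Hamiltonian $\sigma\cdot y_r$ and the measure $\mu_Q$. By Lemma~\ref{lem:rec}(c) and summation by parts,
\[
\varphi_N\big(0,\nabla\xi(\pi_N)\big)=\psi_N-\frac12\sum_{k=0}^{r-1}x_k\big(\theta(Q_{k+1})-\theta(Q_k)\big)+o(1).
\]
It therefore suffices to prove that
\begin{equation}\label{eq:onebody}
\lim_{N\to\infty}\psi_N+\frac12\log\det Q=\frac12\inf_{\Lambda\in\cL}\big(\Lambda\cdot Q-n+G_\pi(\Lambda)\big).
\end{equation}

\medskip\noindent\textit{Step 1: Gaussian spins.}
Equip $\R^{N\times n}$ with the measure $(2\pi)^{-Nn/2}d\sigma$ and write $R=R(\sigma,\sigma)$. For $\Lambda\in\cL$, let
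\[
\cH_\Lambda(\sigma)=\sigma\cdot y_r-\tfrac N2\Lambda\cdot R .
\]
Then $X_r=-\frac N2\log\det\Lambda+\frac12y_r\cdot y_r\Lambda^{-1}$. If $z\in\R^n$ is standard Gaussian, $y\in\R^n$, $x>0$, $\Delta\ge0$ and $A-x\Delta>0$, then
\[
\frac1x\log\E\exp\frac x2\big|A^{-1/2}(y+\Delta^{1/2}z)\big|^2=\frac1{2x}\log\frac{\det A}{\det(A-x\Delta)}+\frac12y\cdot(A-x\Delta)^{-1}y .
\]
To see this, write the exponential as $\E_\zeta\exp(\zeta\cdot(y+\Delta^{1/2}z))$ with $\zeta\sim\mathcal N(0,xA^{-1})$, and integrate first in $z$ and then in $\zeta$. Applying this identity to each row at each level gives
\[
\E X_0=\tfrac N2G_\pi(\Lambda).
\]
It also shows that $\log\rho$ is a constant plus a sum of identical quadratic forms, one for each row of $(z_0,\dots,z_r,\sigma)$. Under the tilted measure, these rows are therefore i.i.d.\ centered Gaussian vectors whose law does not depend on $N$.

\medskip\noindent\textit{Step 2: The choice of $\Lambda$.}
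Since $x_k\le1$ and $\Lambda_{k+1}\ge\Lambda_k$,
\[
\Lambda\cdot Q+G_\pi(\Lambda)\ge\lambda_{\min}(Q)\tr\Lambda_0-\log\det\Lambda_0 .
\]
The right side tends to infinity when an eigenvalue of $\Lambda_0$ tends to $0$ or $\infty$. Hence the infimum in \eqref{eq:onebody} is attained. Fix a minimizer $\Lambda$, so that $\nabla G_\pi(\Lambda)=-Q$, and let $\la\cdot\ra$ be the tilted average for $\cH_\Lambda$. By \eqref{eq:jensen},
\[
G_\pi(\Lambda')-G_\pi(\Lambda)\ge-(\Lambda'-\Lambda)\cdot\la R\ra\quad\text{for all }\Lambda'\in\cL,
\]
which forces $\la R\ra=-\nabla G_\pi(\Lambda)=Q$. Thus the tilted law of $\sigma$ is the law $\gamma_Q$ of a matrix with i.i.d.\ $\mathcal N(0,Q)$ rows.

\medskip\noindent\textit{Step 3: Comparison.}
On the same space, put $\hat\sigma=\sigma R^{-1/2}Q^{1/2}$ and
\[
\cH'(\sigma)=\hat\sigma\cdot y_r-\tfrac N2Q^{-1}\cdot R .
\]
The quadratic term turns the reference measure into $(\det Q)^{N/2}\gamma_Q$. By \eqref{eq:polar}, under $\gamma_Q$ the matrix $\hat\sigma$ has law $\mu_Q$ and is independent of $R$. It follows that
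\[
N^{-1}\E X_0'=\psi_N+\tfrac12\log\det Q .
\]
It also follows that, under $\la\cdot\ra'$, the pair $(g,\hat\sigma)$ has the tilted law of the model defining $\psi_N$, while $R$ keeps its law under $\gamma_Q$.

We now estimate both sides of \eqref{eq:jensen} for
\[
\cH'-\cH_\Lambda=(\hat\sigma-\sigma)\cdot y_r+\tfrac N2(\Lambda-Q^{-1})\cdot R .
\]
Under both tilted measures, $R$ is the empirical covariance of $N$ independent $\mathcal N(0,Q)$ vectors. So the last term has mean $\frac N2(\Lambda\cdot Q-n)$, and $|\hat\sigma-\sigma|^2=N|Q^{1/2}-R^{1/2}|^2$ has mean $o(N)$ by the law of large numbers in $L^2$. Moreover, $|y_r|^2$ has mean $O(N)$ under both measures. For $\la\cdot\ra$ this follows from Step 1. For $\la\cdot\ra'$, Gaussian integration by parts and \eqref{eq:score}, in which $|a_l|=O(\sqrt N)$, give
\[
\la|z_l|^2\ra'\le Nn+O(\sqrt N)\,\la|z_l|\ra',
\]
so that $\la|z_l|^2\ra'=O(N)$. By the Cauchy--Schwarz inequality, both sides of \eqref{eq:jensen} equal $\frac N2(\Lambda\cdot Q-n)+o(N)$. This proves \eqref{eq:onebody}.
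\end{proof}

\section{Log-Concavity and Concentration of the Overlaps}\label{sec:conc}

We return to the Hamiltonian \eqref{eq:interp} of Section~\ref{sec:upper}. From now on $r\ge2$ and the levels are equally spaced:
\[
w_k=w=\frac1{r+1},\qquad x_k=(k+1)w .
\]
Variances and covariances are taken under the tilted measure. Define
\[
M_k=\la\sigma\ra_k,\qquad P_k=\la R_k\ra=N^{-1}\la M_k^\T M_k\ra .
\]
The sequence $M_0,\dots,M_r,\sigma$ is a martingale, so
\begin{equation}\label{eq:mart}
P_{k+1}-P_k=N^{-1}\big\la(M_{k+1}-M_k)^\T(M_{k+1}-M_k)\big\ra,\qquad0\le P_0\le\dots\le P_r\le Q .
\end{equation}
The next lemma is our version of the concentration estimates in \cite{AL,BM,CCM}. Step 1 of its proof is their log-concavity and symmetry argument.

\begin{lem}\label{lem:conc}
Let $\delta_N=\sqrt2\,N^{-1/4}$. For all $t\in[0,1]$, $b\in\cK$ and $1\le k\le r-1$,
\[
\la|R_k-P_k|^2\ra\le2n\tr(P_{k+1}-P_k)+5n^2\delta_N/w .
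\]
\end{lem}

\begin{proof}
Fix $i,j\le n$. Let $v=v(\sigma)$ be the $N\times n$ matrix whose $j$th column is $\sigma(i)/N$ and whose other columns vanish. Then $|v|^2=1/N$ and $(R_k)_{ij}=v\cdot\sigma^k$. Put $W_l=v\cdot M_l\in[-1,1]$. Given $\sigma,g_0,\dots,g_k$, the entry $(R_k)_{ij}$ has mean $W_k$. Denoting its conditional variance by $T_k$, we have
\begin{equation}\label{eq:total}
\Var\big((R_k)_{ij}\big)=\Var(W_k)+\la T_k\ra .
\end{equation}

\medskip\noindent\textit{Step 1: A linear function of the disorder concentrates.}
Let
\[
J=z_k\cdot vD_k^{-1/2}-z_{k+1}\cdot vD_{k+1}^{-1/2}.
\]
For fixed $\sigma$, the function $\log\rho$ is concave in $g$ by \eqref{eq:rho} and Lemma~\ref{lem:rec}(a), and $J$ is linear in $g$. Since $D_l\ge N^{-1/2}I$, fact (A) gives
\[
\Var(J\mid\sigma)\le2N^{1/2}|v|^2=\delta_N^2 .
\]
Let $O\in\mathrm O(N)$ act on $\sigma,z_0,\dots,z_r$ by left multiplication, and on the $p$-spin couplings by $O^{\otimes p}$. This action preserves the Gaussian measure, $\mu_Q$ and $\cH$, hence each $X_k$ and $\rho$. It also preserves $J$. The conditional mean of $J$ given $\sigma$ therefore takes the same value at $\sigma$ and at $O\sigma$. As $\mu_Q$ is carried by one orbit, this conditional mean is constant, and $\Var(J)\le\delta_N^2$.

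\medskip\noindent\textit{Step 2: Integration by parts.}
Keeping $\sigma$ fixed, let $\partial$ be the derivative in $(z_k,z_{k+1})$ in the direction $(vD_k^{-1/2},-vD_{k+1}^{-1/2})$. Then $\partial y_k=v$, and $\partial y_l=0$ for all $l\ne k$.

By the recursion, $X_l$ is a function of $(g_0,y_l)$ only. Shifting its argument $y_l$ by $sv$ amounts to adding $s\,v\cdot\tau$ to $\cH(\tau)$. By Lemma~\ref{lem:rec}(a), the gradient of $X_l$ in $y_l$ is $M_l$, which is thus also a function of $(g_0,y_l)$, and
\begin{equation}\label{eq:partials}
\partial\log\rho=-wW_k,\qquad\partial W_{k+1}=0,\qquad\partial W_k=\partial^2X_k\ge x_kT_k\ge wT_k .
\end{equation}
Let $\Psi$ be $W_k$ or $W_{k+1}$. Gaussian integration by parts, applied to $(\Psi-\la\Psi\ra)\rho$, gives
\[
\Cov(J,\Psi)=\la\partial\Psi\ra-w\Cov(W_k,\Psi).
\]
By Step 1 and $|\Psi|\le1$, the left side is at most $\delta_N$ in absolute value. In view of \eqref{eq:partials}, the two choices of $\Psi$ yield
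\begin{equation}\label{eq:two}
\la T_k\ra\le\Var(W_k)+\delta_N/w,\qquad\Cov(W_k,W_{k+1})\le\delta_N/w .
\end{equation}

\medskip\noindent\textit{Step 3: Adjacent levels are close.}
The Cauchy--Schwarz inequality and \eqref{eq:mart} give $\la(W_{k+1}-W_k)^2\ra\le(P_{k+1}-P_k)_{jj}$. Hence
\[
\Var(W_k)\le\Var(W_{k+1}-W_k)+2\Cov(W_k,W_{k+1})\le(P_{k+1}-P_k)_{jj}+2\delta_N/w .
\]
Together with \eqref{eq:total} and \eqref{eq:two}, this shows that
\[
\Var\big((R_k)_{ij}\big)\le2(P_{k+1}-P_k)_{jj}+5\delta_N/w .
\]
Summing over $i$ and $j$ completes the proof.
\end{proof}

\section{Lower Bound --- Optimizing the Interpolation}\label{sec:lower}

It remains to prove the second half of Proposition~\ref{prop:exact}.

\begin{lem}\label{lem:lower}
We have $\liminf_{N\to\infty}f_N(Q)+\frac12\log\det Q\ge\sP(Q)$.
\end{lem}

By Lemma~\ref{lem:conc}, the remainder in \eqref{eq:guerra} is small if $b_k=\nabla\xi(P_k)$. We first show that minimizing over $b$ enforces this relation.

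\begin{lem}\label{lem:critical}
Let $0\le t<1$, let $b$ minimize $\varphi_N(t,\cdot)$ over $\cK$, and let the matrices $P_k$ be computed at $(t,b)$. Then $b_k=\nabla\xi(P_k)$ for $1\le k\le r-1$. In particular, $b=\nabla\xi(\pi)$ for the discrete path $\pi$ with matrices $0,P_1,\dots,P_{r-1},Q$.
\end{lem}

\begin{proof}
By \eqref{eq:mart}, these matrices do form a discrete path $\pi$, so $b'=\nabla\xi(\pi)$ belongs to $\cK$. We take the right derivative of $\varphi_N(t,b+s(b'-b))$ at $s=0$, which is nonnegative. Lemma~\ref{lem:rec}(b), \eqref{eq:cov} and the convexity of $\xi^*$ give
\begin{align*}
0&\le\frac{(1-t)w}2\sum_{k=1}^{r-1}\big[\xi^*(b_k')-\xi^*(b_k)-(b_k'-b_k)\cdot P_k\big]\\
&=-\frac{(1-t)w}2\sum_{k=1}^{r-1}\big[\xi(P_k)-b_k\cdot P_k+\xi^*(b_k)\big],
\end{align*}
where we used $\xi^*(b_k')-b_k'\cdot P_k=-\xi(P_k)$. By \eqref{eq:fenchel}, every bracket in the last sum is nonnegative. So all of them vanish, and $b_k=\nabla\xi(P_k)$.
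\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Define
\[
u(t)=\min_{b\in\cK}\varphi_N(t,b).
\]
By \eqref{eq:guerra}, $\partial_t\varphi_N$ is bounded, so $u$ is Lipschitz on $[0,1]$. Let $t\in(0,1)$ be a point where $u$ is differentiable, and let $b$ be a minimizer at $t$. The function $\varphi_N(\cdot,b)-u$ is nonnegative and vanishes at $t$. Hence $u'(t)=\partial_t\varphi_N(t,b)$.

Let $L$ denote constants that depend only on $n$ and $\xi$. In \eqref{eq:guerra}, the terms $k=0$ and $k=r$ are at most $Lw$ in absolute value. For the other terms, Lemma~\ref{lem:critical} and Taylor's formula give
\[
\xi(R_k)-b_k\cdot R_k+\xi^*(b_k)=\xi(R_k)-\xi(P_k)-\nabla\xi(P_k)\cdot(R_k-P_k)\le L|R_k-P_k|^2 .
\]
We apply Lemma~\ref{lem:conc}. The traces telescope to at most $\tr Q=n$, so
\[
u'(t)\ge-Lw-Lw\sum_{k=1}^{r-1}\tr(P_{k+1}-P_k)-o(1)\ge-\frac Lr-o(1).
\]

By Lemma~\ref{lem:critical} at $t=0$, we have $u(0)=\varphi_N(0,\nabla\xi(\pi_N))$ for some discrete path $\pi_N$ with our fixed sequence $(x_k)$. Integrating the bound on $u'$ and using \eqref{eq:time1}, we obtain
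\[
f_N(Q)\ge\varphi_N\big(0,\nabla\xi(\pi_N)\big)-\frac Lr-o(1).
\]
The matrices of $\pi_N$ lie between $0$ and $Q$. Choose a subsequence along which $f_N(Q)$ tends to its lower limit and $\pi_N$ converges to a discrete path $\pi$. Lemma~\ref{lem:endpoint} then gives
\[
\liminf_{N\to\infty}f_N(Q)+\frac12\log\det Q\ge\inf_{\Lambda\in\cL}\sP_Q(\Lambda,\pi)-\frac Lr\ge\sP(Q)-\frac Lr .
\]
Letting $r\to\infty$ proves the lemma.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} prove Proposition~\ref{prop:exact}, and with it Theorem~\ref{theo:main}.

\end{document}
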